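# Minimax rates for peer effects in probabilistic networks with weak latent dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regression with probabilistic networks, a response depends on probability-weighted peer responses and on the latent positions that generate a logistic latent space network. Existing inference for the peer effect requires every latent dimension to be recoverable. We determine what is possible without this requirement. Consider $n$ nodes with expected degrees of order $d\ge\sqrt n$, bounded parameters, latent positions of bounded leverage, and a standard identification condition. If the latent dimension is at most a fixed $r$, and up to $k$ dimensions may be arbitrarily weak, where $1\le k<r$, then the minimax rate for the peer effect is
$$
\max\big\{(nd^{k})^{-1/(4k+2)},\ (nd^{2k})^{-1/(8k)}\big\}.
$$
Thus one weak dimension rules out uniform root-$n$ estimation, even in a dense network. The rate is attained by instruments that are polynomials in a linearized network matrix. They remove bias caused by dimensions that cannot be recovered. In contrast, least squares adjustment for a network embedding has worst-case error at least of order $d^{-1/4}$ whenever its fitted design is nondegenerate. If the latent dimension is unrestricted and a bounded valid instrument exists, the minimax rate is $d^{-1/4}n^{-o(1)}$.

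## 1 Introduction

Linked units may have similar responses because they influence each other, or because the traits that link them also affect their responses. In general the two explanations cannot be separated (Shalizi and Thomas, 2011). A common remedy is to estimate the traits from the network and adjust for them (Le and Li, 2022; McFowland and Shalizi, 2023; Hayes and Levin, 2026).

Zhang, Ye and Huang (2026) develop this remedy for a logistic latent space network, with peer weights given by normalized connection probabilities. They estimate the latent positions $Z$ and insert the estimate into the response model. When node effects are bounded and $d/\sqrt n\to\infty$, their estimator of the peer effect $\gamma$ is root-$n$ consistent and asymptotically normal.

That guarantee assumes that the latent dimension is known and that all eigenvalues of $Z^\top Z/n$ are bounded away from zero. The data cannot certify this assumption, and its failure is costly. A dimension with eigenvalue $\delta^2$ changes the connection log-odds by order $\delta^2$, but changes the responses by order $\delta$. The noise level for recovering it is $\delta^2\asymp d^{-1/2}$. An unrecoverable dimension can therefore cause a bias of order $d^{-1/4}$, far above $n^{-1/2}$. We ask how well influence can be separated from homophily when part of the homophily cannot be recovered.

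We give three answers, under the boundedness and identification assumptions of Section 3 and for $d\ge\sqrt n$. First, when up to $k$ of at most $r$ dimensions are weak, with $1\le k<r$ fixed, the minimax rate is
$$
\psi_{n,k}=\max\big\{(nd^{k})^{-1/(4k+2)},\ (nd^{2k})^{-1/(8k)}\big\}. \tag{1}
$$
The upper and lower bounds match up to constants, and the two terms exchange roles at $d=n^{1-1/(2k)}$. Second, least squares adjustment with a nondegenerate design cannot improve on $d^{-1/4}$, however the embedding and its dimension are chosen from the network and covariates. Our estimator improves on this by a power of $n$. Third, if a bounded valid instrument exists, the rate $d^{-1/4}$ is attainable with no bound on the latent dimension, and its exponent is then optimal.

Weak factors have been studied in linear panel models by Zhu (2019) and Armstrong, Weidner and Zeleneev (2022). There the response is the low-rank matrix plus a regression term and noise. Here each node has one response, and the confounders are seen through a separate, nonlinear Bernoulli matrix. The lower bounds of Hayes and Levin (2025) arise from a nearly collinear peer regressor. Ours hold when the design with known $Z$ is well identified.

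Several ideas in the proofs have earlier sources. The initial convex fit follows Ma, Ma and Yuan (2020), and our spectral shrinkage resembles that of Ćevid, Bühlmann and Meinshausen (2020). Kong and Valiant (2018) estimate spectral moments of a matrix that cannot itself be estimated. Exponents that depend on a number of atoms are familiar from finite mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020). Our least favorable priors draw on the link between tridiagonal matrices and moments (Golub and Meurant, 2010). Their analysis is inspired by information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020).

Section 2 gives the model and the estimator, Section 3 states the results, and Section 4 summarizes them. All proofs are in the Supplementary Materials.

**Notations.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. The projector onto the orthogonal complement of the columns of $Q$ is $M_Q$. A polynomial $q(s)=\sum_jq_js^j$ has norm $\|q\|_1=\sum_j|q_j|$. The relation $x\lesssim y$ means $x\le Cy$ for a constant $C$.

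## 2 Probabilistic network-linked data model

The adjacency matrix $A$ is symmetric with zero diagonal. Its entries $a_{ij}$, $i<j$, are independent Bernoulli variables with means $p_{ij}$, where
$$
\operatorname{logit}p_{ij}=\theta_{ij}=\log\rho+\alpha_i+\alpha_j+z_i^\top z_j,\qquad 0<\rho\le1. \tag{2}
$$
Put $d=n\rho$ and $t=d^{-1/2}$. The matrix $P=(p_{ij})$ has zero diagonal, whereas the last expression for $\theta_{ij}$ defines all entries of $\Theta$. Let $W_{ij}=p_{ij}/\sum_lp_{il}$. The responses satisfy
$$
y=\beta_0\mathbf 1+X\beta+\gamma Wy+Z\eta+\epsilon. \tag{3}
$$
This is the model of Zhang, Ye and Huang (2026) with an explicit intercept. We observe $(A,X,y)$ and estimate $\zeta=(\beta^\top,\gamma)^\top$. Write $\mu=\mathbb Ey$.

The estimator uses $\rho$ and a bound $B$ on the parameters. Only the order of $\rho$ matters, because a constant factor can be moved into the $\alpha_i$.

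### 2.1 Computing algorithm

The first stage estimates the log-odds, without using the latent dimension. Let $\ell(a,\theta)=a\theta-\log(1+e^\theta)$, and let $C_0=C_0(B)$ be the constant in (A2) below.

**Algorithm 1 (network estimation).**

1. Assign each node to $S_0$ or $S_1$ by a fair coin. Let $n_0,n_1$ be the two sizes.
2. Let $(\hat\alpha_{S_0},\tilde G)$ maximize
$$\sum_{i<j\in S_0}\ell(a_{ij},\log\rho+\alpha_i+\alpha_j+G_{ij})-C_0\sqrt d\operatorname{tr}G$$
subject to $|\alpha_j|\le2B$, $G\succeq0$, $G\mathbf 1=0$ and $G_{jj}\le4B^2$.
3. Delete the eigenvalues of $\tilde G$ below $n_0t$. Factor the result as $\hat Z_0\hat Z_0^\top$, where $\hat Z_0$ has full column rank and rows $\hat z_j^\top$.
4. For $i\in S_1$, let $(\hat\alpha_i,\hat z_i)$ maximize $\sum_{j\in S_0}\ell(a_{ij},\log\rho+\alpha+\hat\alpha_j+z^\top\hat z_j)$ over $|\alpha|\le2B$, $\|z\|\le4B^2$.
5. Define $\hat\theta_{ij}$ and $\hat p_{ij}$ by (2). Let $\hat W$ consist of the rows in $S_1$ of the fitted weight matrix, and let $\hat G=(\hat z_i^\top\hat z_j)_{i,j\in S_1}$.

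The second stage rests on two observations. If a polynomial $q$ has $q(0)=1$ and vanishes at the nonzero eigenvalues of $ZZ^\top/n$, then $q(ZZ^\top/n)=M_Z$, so it turns regressors into valid instruments. Moreover, an instrumental variable estimator needs only a few bilinear forms in powers of this matrix. These can be estimated much more accurately than its eigenvectors.

Below, a subscript $S_1$ selects rows, $J=I-\mathbf 1\mathbf 1^\top/n_1$, and $\kappa>0$ and $L\ge1$ are tuning constants.

**Algorithm 2 (polynomial instruments).**

1. Set $\hat K=J\hat GJ/n_1$ and $\Pi=(I+\hat K/t)^{-1}J$. Put
$$D=\Pi(X_{S_1},\hat Wy)/\sqrt{n_1},\qquad \tilde y=\Pi y_{S_1}/\sqrt{n_1}.$$
2. Give each pair in $S_1$ an independent uniform color in $\{1,\dots,2k\}$. Let $R_l$ have entry $2k(a_{ij}-\hat p_{ij})/\{\hat p_{ij}(1-\hat p_{ij})\}$ at pairs of color $l$, and zero elsewhere. Set $H_l=\Pi(\hat G+R_l)\Pi/n_1$.
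3. With $\lambda=L\psi_{n,k}^2$, compute, for $0\le j\le2k$,
$$\Omega_j=\lambda^{-j}D^\top H_1\cdots H_jD,\qquad \omega_j=\lambda^{-j}D^\top H_1\cdots H_j\tilde y .$$
4. Among polynomials of degree at most $k$, let $\hat q$ minimize $|q_k|$ subject to $\|q\|_1\le2^k$ and
$$\sum_jq_j\frac{\Omega_j+\Omega_j^\top}2\succeq\kappa I,\qquad
\Big|\sum_jq_j\operatorname{tr}\Omega_{j+l}\Big|\le2^k(\operatorname{tr}\Omega_0+1),\quad l=1,\dots,k. \tag{4}$$
5. Return $\hat\zeta=(\sum_j\hat q_j\Omega_j)^{-1}\sum_j\hat q_j\omega_j$, or zero if step 4 is infeasible.

All the optimization problems are convex. The matrix $\Pi$ suppresses the strong dimensions, and $\hat q$ handles the weak ones. A direct estimate of the bias of $\hat q$ would need the moment of order $2k+1$, which is too noisy. Minimizing the leading coefficient controls the bias without that moment.

## 3 Theory

Fix $p\ge1$, $r\ge1$ and $B>1$.

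**Assumption 1.** The matrix $Z$ has full column rank, $Z^\top\mathbf 1=0$, and $X$ has at most $p$ columns. All of $|\alpha_i|$, $\|z_i\|$, $\|x_i\|$, $|\beta_0|$, $\|\beta\|$ and $\|\eta\|$ are at most $B$, and $|\gamma|\le1-1/B$. The errors are independent of each other and of $A$, with mean zero and variances at most $B^2$.

**Assumption 2.** The matrix $Z$ has at most $r$ columns. With $\Sigma_Z=Z^\top Z/n$,
$$
\max_iz_i^\top\Sigma_Z^{-1}z_i\le B^2,\qquad
n^{-1}(X,W\mu)^\top M_{(\mathbf 1,Z)}(X,W\mu)\succeq B^{-1}I .
$$

The first inequality bounds leverage, and the second identifies $\zeta$ when $Z$ and $W$ are known. Neither puts a lower bound on the scale of a column of $Z$.

Let $\mathcal P_k$ be the class of models satisfying Assumptions 1 and 2 in which at most $k$ eigenvalues of $\Sigma_Z$ are below $1/B$. These eigenvalues may be arbitrarily small and of different orders. With bounded node effects, density bounded away from one, and an intercept, the assumptions of Zhang, Ye and Huang (2026) place the model in $\mathcal P_0$ for some $B$.

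### 3.1 Network recovery

The first result is an entrywise bound that needs no eigenvalue condition.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\log n\le d\le n$. There are variables $e_i\ge t$, $i\in S_1$, determined by the split and the edges meeting $S_0$, such that $\sum_ie_i^4=O_p(nt^4)$ and, with probability tending to one,
$$
|\hat\theta_{ij}-\theta_{ij}|\le Ce_ie_j/t\qquad\text{for all }i,j\in S_1 .
$$
Moreover, $\|\hat W-W_{S_1}\|_F=O_p(t)$.

### 3.2 Response inference

Our main result identifies the minimax rate. Infima range over all estimators based on $(A,X,y)$, including randomized ones.

**Theorem 2.** Fix $1\le k\le r$.

(i) For every $\varpi\in(0,1)$ there are constants $\kappa,L,C$, depending only on $(p,r,B,\varpi)$, such that for all large $n$ and $n^{1/(2k)}\le d\le n$, Algorithm 2 satisfies
$$
\sup_{\mathcal P_k}\Pr\{\|\hat\zeta-\zeta\|>C\psi_{n,k}\}\le\varpi .
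$$

(ii) Suppose $k<r$ and $B\ge B_0(k)$, a constant depending only on $k$. There is $c>0$ such that, for all large $n$ and $\sqrt n\le d\le n$,
$$
\inf_{\hat\gamma}\sup_{\mathcal P_k}\Pr\{|\hat\gamma-\gamma|\ge c\psi_{n,k}\}\ge1/3 .
$$
The same bound holds for $\beta$. It remains true for i.i.d. Gaussian errors of unknown variance.

The interval $\hat\gamma\pm C\psi_{n,k}$ thus has uniform coverage and, for $\varpi<1/3$ under the conditions of (ii), optimal order of length. The rates at the two ends of the degree range are as follows.

| | $k=1$ | $k=2$ | $k=3$ | limiting exponent |
|---|---|---|---|---|
| $d=n$ | $n^{-1/3}$ | $n^{-3/10}$ | $n^{-2/7}$ | $1/4$ |
| $d=\sqrt n$ | $n^{-1/4}$ | $n^{-3/16}$ | $n^{-1/6}$ | $1/8$ |

For point estimation with $d\ge\sqrt n$, Lepski's method removes the need to know $k$. Form the intervals $I_1,\dots,I_r$, each with failure probability $\varpi/r$. Choose a point of $\bigcap_{j\ge\hat k}I_j$, where $\hat k$ is the least index for which this set is nonempty. Under $\mathcal P_k$, with probability at least $1-\varpi$, all of $I_k,\dots,I_r$ contain $\gamma$. Then $\hat k\le k$, and the chosen point lies in $I_k$.

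We next consider two-step adjustment. Let $\check Z$ and $\check W\in\mathbb R^{n\times n}$ be any functions of $(A,X)$, where $\check Z$ may have any number of columns. Put $Q=M_{(\mathbf 1,X,\check Z)}\check W$. Regressing $y$ on $(\mathbf 1,X,\check Z,\check Wy)$ gives the peer coefficient $\check\gamma=y^\top Qy/\|Qy\|^2$.

**Theorem 3.** Suppose $r\ge2$ and $B\ge B_0(1)$. For every $K\ge1$ there is $c>0$ such that, for all large $n$, all $\sqrt n\le d\le n$ and every such rule with $\|\check W\|_F\le K$,
$$
\sup_{\mathcal P_1}\Pr\big\{|\check\gamma-\gamma|\ge cd^{-1/4}\ \text{ or }\ \|Qy\|^2<n/K\big\}\ge1/3 .
$$

A rule whose adjusted peer regressor is nondegenerate reports a standard error of order $n^{-1/2}$. Theorem 3 shows that its actual error can be of order $d^{-1/4}$, while Algorithm 2 achieves $(nd)^{-1/6}$ on the same class. Choosing the dimension by link prediction does not avoid this.

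Finally, we drop all restrictions on dimension, leverage and eigenvalues.

**Assumption 3.** There is an unknown $h\in[-B,B]^n$ with $h^\top(\mathbf 1,X,Z)=0$ and $h^\top W\mu=n$.

Assumptions 1 and 2 imply this with a larger constant, by normalizing $M_{(\mathbf 1,X,Z)}W\mu$. Let $\mathcal P_\infty$ be the class defined by Assumptions 1 and 3.

**Theorem 4.** (i) For $\log n\le d\le n$, there is an estimator with $\hat\gamma-\gamma=O_p(d^{-1/4})$ uniformly over $\mathcal P_\infty$.

(ii) Suppose $B$ exceeds an absolute constant. For every $\iota>0$, all large $n$ and $\sqrt n\le d\le n$,
$$
\inf_{\hat\gamma}\sup_{\mathcal P_\infty}\Pr\{|\hat\gamma-\gamma|\ge d^{-1/4}n^{-\iota}\}\ge1/3 .
$$

## 4 Summary

Under the stated assumptions, peer effects can be separated from latent homophily without recovering every latent dimension. For $d\ge\sqrt n$, the cost of $k<r$ weak dimensions is exactly the rate (1).

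The results use bounded node effects and bounded cohesion coefficients $\eta$. The confidence intervals are conservative and depend on the constants of the class; no normal limit is claimed. We have not determined the minimax rate for $d<\sqrt n$ or the subpolynomial factor in Theorem 4. We also make no computational claim for the estimator in that theorem.

## References

Abbe, E. and Boix-Adserà, E. (2020). An information-percolation bound for spin synchronization on general graphs. *Ann. Appl. Probab.* 30.

Armstrong, T. B., Weidner, M. and Zeleneev, A. (2022). Robust estimation and inference in panels with interactive fixed effects. arXiv:2210.06639.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* 21.

Golub, G. H. and Meurant, G. (2010). *Matrices, Moments and Quadrature with Applications*. Princeton University Press.

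Hayes, A. and Levin, K. (2025). Minimax rates for the linear-in-means model reveal an identifiability-estimability gap. Preprint.

Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.

Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Le, C. M. and Li, T. (2022). Linear regression and its inference on noisy network-linked data. *J. R. Stat. Soc. B* 84.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Ma, Z., Ma, Z. and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *J. Mach. Learn. Res.* 21.

McFowland, E. and Shalizi, C. R. (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. *J. Amer. Statist. Assoc.* 118.

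Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Math. Stat. Learn.* 2.

Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociol. Methods Res.* 40.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48.

Zhang, J., Ye, S. and Huang, D. (2026). Linear regression with probabilistic networks for network-linked data. arXiv:2610.18937.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

---

# Supplementary Materials

Section I collects notation and elementary bounds. Section II proves the theorems, using four lemmas proved in Section III.

## Section I. Notation

All orders are uniform over the model class and the stated range of $d$. Implied constants do not depend on $\kappa$, on $L$, or on the small constant $c_*$ used in the lower bounds.

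**Elementary bounds.** All true and fitted logits are $\log\rho+O(1)$. On this range the first three derivatives of $\operatorname{expit}$ are $O(\rho)$, and the first is at least $c\rho$. The entries of $\hat W$ and of all positive powers of the stochastic matrix $W$ are at most $C/n$. With $S=I-\gamma W$, the Neumann series and differentiation of the row normalization give
$$
\begin{gathered}
\|S^{-1}-I\|_F\lesssim|\gamma|,\qquad \|\mu\|_\infty\lesssim1,\qquad \|y\|=O_p(\sqrt n),\\
\|\hat W(y-\mu)\|=O_p(1),\qquad \|\hat W_{i\cdot}-W_{i\cdot}\|\lesssim\|\hat\Theta_{i\cdot}-\Theta_{i\cdot}\|/n .
\end{gathered}\tag{A1}
$$
By Lei and Rinaldo (2015, Theorem 5.2), a graph with independent edges, $n\max p_{ij}\le Cd$ and $d\ge\log n$ satisfies
$$
\|A-P\|\le C_0\sqrt d\quad\text{with probability at least }1-1/n, \tag{A2}
$$
where $C_0$ depends only on $C$.

**The split.** Under Assumption 2, the vectors $(1,\Sigma_Z^{-1/2}z_i,x_i,(W\mu)_i)$ are bounded. Their second-moment matrices over $S_0$ and $S_1$ therefore differ from the full one by $O_p(n^{-1/2})$. A translation of the $z_i$ can be absorbed in the $\alpha_i$ and $\beta_0$.

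Hence, with probability tending to one, $n_0,n_1\asymp n$, and we may center $Z$ on $S_0$ while keeping
$$
|\alpha_i|,\ \|z_i\|\le2B,\qquad z_i^\top(Z_0^\top Z_0)^{-1}z_i\le4B^2/n_0,
$$
where $Z_0=Z_{S_0}$. The identification condition also holds on $S_1$ with constant $1/(2B)$. We condition on such a split.

**A family of priors.** Fix $k$ and $\delta>0$, and put
$$b=(k+1)^{-2},\qquad \chi=d\delta^4 .$$
Independently for each node, draw three independent objects:

- $s_i$, uniform on $\{\pm1,\pm3\}$;
- $\xi_{i0}$, uniform on $\{\pm b\}$;
- a centered vector $(\xi_{i1},\dots,\xi_{ik})\in[-1,1]^k$, whose law is specified later.

Set $\alpha_i=\bar\alpha$, a constant, and
$$
z_i=\big(s_i,\ \delta(\xi_{i0}-\xi_{i1}),\dots,\delta(\xi_{i,k-1}-\xi_{ik})\big)^\top .
$$
Then
$$
\theta_{ij}=\log\rho+s_is_j+2\bar\alpha+\delta^2g_{ij},\qquad
g_{ij}=\sum_{l=1}^k(\xi_{i,l-1}-\xi_{il})(\xi_{j,l-1}-\xi_{jl}).
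$$
Let $\phi(u)=\operatorname{expit}(\log\rho+u)$ and $p^0_{ij}=\phi(s_is_j)$. Define
$$
w(s)=\frac{\sum_{s'\in\{\pm1,\pm3\}}s'\phi(ss')}{\sum_{s'\in\{\pm1,\pm3\}}\phi(ss')},\qquad w_i=w(s_i),\qquad x_i=w_i-\xi_{i0}/b .
$$
The vector $x$ is the only covariate. For weights $c_1,\dots,c_k$ with $\sum_l|c_l|\le k+1$, set $\beta_0=0$ and
$$
\gamma=-\beta=b^2\delta\sum_lc_l,\qquad \eta=\Big(1,-b\sum_{l\ge1}c_l,\dots,-b\sum_{l\ge k}c_l\Big)^\top .
$$
Telescoping the coordinates of $z_i$ gives
$$
m:=x\beta+\gamma w+Z\eta,\qquad m_i=s_i+b\delta\sum_{l=1}^kc_l\xi_{il}. \tag{A3}
$$
The errors are i.i.d. $N(0,\sigma^2)$.

The *idealized model* replaces $y$ by $m+\epsilon$. In the lower bounds we also reveal $\mathcal F_0=(s_i,\xi_{i0})_{i\le n}$, which determines $x$. Observing $y$ is then equivalent to observing $v=y-s$.

## Section II. Proofs of the main theorems

**Proof of Theorem 1.** *The fit on $S_0$.* Work on the event that the bound in (A2) holds for the $S_0$ block. On this block write the error of step 2 as $\Delta=\Delta_\alpha+\Delta_G$, where
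$$\Delta_\alpha=(\hat\alpha-\alpha)\mathbf 1^\top+\mathbf 1(\hat\alpha-\alpha)^\top,\qquad\Delta_G=\tilde G-Z_0Z_0^\top .$$
These matrices are orthogonal because $\Delta_G\mathbf 1=0$. The truth is feasible, so strong concavity yields
$$
c\rho\sum_{i\ne j}\Delta_{ij}^2\le\tfrac12\langle A-P,\Delta\rangle-C_0\sqrt d\operatorname{tr}\Delta_G. \tag{A4}
$$
The positive semidefinite part $M_{Z_0}\tilde GM_{Z_0}$ of $\Delta_G$ contributes at most zero to the right side. The rest of $\Delta_G$ has rank at most $2r$ and Frobenius norm at most $\|\Delta_G\|_F$. Also $\Delta_\alpha$ has rank at most two. The right side is therefore $O(\sqrt d\|\Delta\|_F)$.

The diagonal of $\Delta$ is bounded, and $\sqrt d/\rho=nt\ge\sqrt n$. It follows that $\|\Delta\|_F\lesssim nt$. Thus, with $F_0=\hat Z_0\hat Z_0^\top-Z_0Z_0^\top$,
$$
\|\hat\alpha_{S_0}-\alpha_{S_0}\|\lesssim\sqrt n\,t,\qquad\|F_0\|\lesssim nt .
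$$
The eigenvalues of $\tilde G$ after the $r$th have sum of squares $O(n^2t^2)$, so $\hat Z_0$ has $O(1)$ columns. By construction, $\|\hat z_j\|\le2B$, $\hat Z_0^\top\mathbf 1=0$ and $\hat Z_0^\top\hat Z_0\succeq n_0tI$.

*The fit on $S_1$.* For $i\in S_1$, put $v_i=Z_0(Z_0^\top Z_0)^{-1}z_i$ and $z_i^\circ=\hat Z_0^\top v_i$. The leverage bound gives $\|v_i\|\le2B/\sqrt{n_0}$, so $(\alpha_i,z_i^\circ)$ is feasible in step 4. Its logits on $S_0$ differ from the true ones by $\hat\alpha_{S_0}-\alpha_{S_0}+F_0v_i$, which has norm $O(\sqrt n\,t)$.

Let $Q_0$ project onto the columns of $(\mathbf 1,\hat Z_0)$, and define
$$
e_i=t+\frac{\|Q_0(a_{ij}-p_{ij})_{j\in S_0}\|}{\rho\sqrt n},\qquad u_i=\hat z_i-z_i^\circ .
$$
Comparing the likelihoods at $(\hat\alpha_i,\hat z_i)$ and $(\alpha_i,z_i^\circ)$ gives $\|(\hat\alpha_i-\alpha_i)\mathbf 1+\hat Z_0u_i\|\lesssim\sqrt n\,e_i$, again by strong concavity. Hence
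$$
|\hat\alpha_i-\alpha_i|\lesssim e_i,\qquad\|\hat Z_0u_i\|\lesssim\sqrt n\,e_i,\qquad\|u_i\|\lesssim e_i/\sqrt t .
$$
A unit vector in the range of $Q_0$ has squared entries $O(1/(nt))$, and $1/(nt)\le\rho$. Its inner product with $(a_{ij}-p_{ij})_{j\in S_0}$ thus has conditional fourth moment $O(\rho^2)$. Since $Q_0$ has bounded rank, $\mathbb Ee_i^4\lesssim t^4$ given the $S_0$ block.

Finally, for $i,j\in S_1$,
$$
\hat z_i^\top\hat z_j-z_i^\top z_j=v_i^\top F_0v_j+v_i^\top\hat Z_0u_j+v_j^\top\hat Z_0u_i+u_i^\top u_j=O(e_ie_j/t).
$$
This proves the entrywise bound. The logit error in row $i$ on $S_0$ has norm $O(\sqrt n\,e_i)$, and $\sum_ie_i^2=O_p(nt^2)$. The bound on $\hat W$ now follows from (A1). ∎

**Proof of Theorem 2(i).** Write $\psi=\psi_{n,k}$. By (1) and the range of $d$,
$$
n^{-1/2}\le t\le\psi,\qquad
\frac{(t/\lambda)^j}{\sqrt n}\le\frac1L\ \ (1\le j\le2k),\qquad
\frac{(t/\lambda)^j}{\sqrt n}\le\psi\ \ (0\le j\le k). \tag{A5}
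$$
The middle inequality uses the second term of (1), and the last uses the first term.

Take $H,V,E,f_0$ and $\eta_w$ from Lemma A1, and put $T=H/\lambda$. Apply Lemma A2 to the columns of $D$ and to $\tilde y-D\zeta$. Together with Lemma A1(b) and (A5), it gives
$$
\begin{aligned}
\|\Omega_j-D^\top T^jD\|&\lesssim1/L&&(0\le j\le2k),\\
\|\omega_j-\Omega_j\zeta-D^\top T^j(V\eta_w+f_0)\|&\lesssim\psi&&(0\le j\le k).
\end{aligned}\tag{A6}
$$
We work on an event of probability at least $1-\varpi$ on which (A6) and the bounds of Lemma A1 hold with fixed constants.

Since $\|E\|\lesssim t^2\le\lambda/L$, we can choose $L$ so that $\|E\|\le\lambda$. Then the spectrum of $T$ lies in $[-1,1]$, apart from eigenvalues $s_1,\dots,s_{k'}>1$ with $k'\le k$. Define a positive measure $\nu$ by
$$\int f\,d\nu=\operatorname{tr}\{D^\top f(T)D\}.$$
Its mass is $\operatorname{tr}\Omega_0=O(1)$.

*Feasibility.* Let $Q_-$ be the spectral projector of $T$ for $(-\infty,1/2]$. For a unit vector $u$, take $g$ from Lemma A1(c). Then $\|(I-Q_-)g\|\le2\|Tg\|\lesssim1/L$. For large $L$ this gives $g^\top Q_-Du\ge1/(4B)$. Hence $D^\top Q_-D\succeq c_1I$, with $c_1>0$ independent of $L$.

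Consider
$$q^\circ(s)=\prod_{l\le k'}(1-s/s_l).$$
It satisfies $\|q^\circ\|_1\le2^k$ and $q^\circ(T)\succeq2^{-k}Q_-$. It vanishes on the spectrum outside $[-1,1]$, so $|\int s^lq^\circ\,d\nu|\le2^k\operatorname{tr}\Omega_0$. By (A6), $q^\circ$ satisfies (4) with $\kappa=2^{-k-1}c_1$ once $L$ is a sufficiently large constant.

*Bias.* Feasibility of $q^\circ$ implies $|\hat q_k|\le|q_k^\circ|$. Put $f=\hat q-(\hat q_k/q_k^\circ)q^\circ$, with $f=\hat q$ if $q_k^\circ=0$. Then $f$ has degree at most $k-1$, $\|f\|_1\le2^{k+1}$, and $f(s_l)=\hat q(s_l)$ for every $l$.

By (4) and (A6), $|\int s^l\hat q\,d\nu|\lesssim1$ for $1\le l\le k$. Therefore
$$
\int_{s>1}s\hat q^2\,d\nu=\int sf\hat q\,d\nu-\int_{|s|\le1}sf\hat q\,d\nu\lesssim1 ,
$$
and so $\int(1+|s|)\hat q^2\,d\nu\lesssim1$. Using $VV^\top=\lambda T-E$, we obtain
$$
\|\hat q(T)D\|_F\lesssim1,\qquad\|V^\top\hat q(T)D\|_F^2\lesssim\lambda .
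$$
Consequently $\|D^\top\hat q(T)(V\eta_w+f_0)\|\lesssim\sqrt\lambda+t$.

The first constraint in (4) bounds the inverse of $\sum_j\hat q_j\Omega_j$ by $1/\kappa$. The second line of (A6) now gives
$$\|\hat\zeta-\zeta\|\lesssim\kappa^{-1}(\sqrt\lambda+t+\psi)\lesssim\kappa^{-1}\sqrt L\,\psi .\qquad∎$$

**Proof of Theorem 2(ii).** Use the priors of Section I with $\delta=c_*\psi_{n,k}$, where $c_*\in(0,1)$ is small and fixed. In each of two cases we construct two priors whose values of $\gamma=-\beta$ differ by at least $b^2\delta/2$. We show that their idealized data laws are within total variation $Cc_*^2+o(1)$. In both cases $\chi\to0$. Lemma A3 and Le Cam's two-prior inequality then give the result.

*Case 1: $d\ge n^{1-1/(2k)}$.* This includes $k=1$. The first term of (1) is the larger, and
$$
n\delta^2\chi^k=c_*^{4k+2},\qquad n\delta^4\le c_*^4,\qquad \chi^k\ge c_*^{4k}n^{-1/2},\qquad\chi\le n^{-1/(2k+1)} .
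$$
Let the $\xi_{il}$, $l\ge1$, be independent uniform signs. Take $\bar\alpha=0$, $\sigma=1$, $c_k=\pm1$, and the other weights zero. The two priors give $\gamma=\pm b^2\delta$ and $v_i=\pm b\delta\xi_{ik}+\epsilon_i$. They give the same law to $(\mathcal F_0,A)$. We compare each with the law under which $v\sim N(0,I)$ independently of $(\mathcal F_0,A)$.

Condition on $\mathcal F_0,v_1,\dots,v_{i-1}$. The signs remain independent. The only change is that $\xi_{jk}$ has mean $\pm\tanh(b\delta v_j)$ for $j<i$. Subtract these means. If $\max_{j<i}|v_j|\le\log n$, Lemma A4 applies to $A$ with $\delta'=\delta^3\log n$, because
$$d\delta'^2=\chi\delta^2\log^2n\le\chi^k$$
for large $n$. The complementary event has probability $o(n^{-2})$.

The variable $\xi_{ik}$ has level $k$. Thus $\bar\xi_i=\mathbb E(\xi_{ik}\mid\mathcal F_0,A,v_1,\dots,v_{i-1})$ satisfies $\mathbb E\bar\xi_i^2\lesssim\chi^k+1/n$. The conditional law of $v_i$ has chi-square divergence
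$$\cosh(b^2\delta^2)-1+\bar\xi_i^2\sinh(b^2\delta^2)$$
from $N(0,1)$. By the chain rule, the total Kullback–Leibler divergence is at most
$$C(n\delta^4+n\delta^2\chi^k+\delta^2)\le Cc_*^4+o(1).$$
Pinsker's inequality finishes this case.

*Case 2: $\sqrt n\le d<n^{1-1/(2k)}$.* Now $k\ge2$ and $\chi=c_*^4n^{-1/(2k)}$. The two priors are indexed by $N\in\{1,2\}$. Put
$$
K=k-1+N,\qquad\sigma^{-2}=1+Kb^2\delta^2,\qquad\bar\alpha=-\delta^4(N^{-2}+2N^{-1})/4 .
$$
At each node draw $K$ signs with probability proportional to $\exp(\sigma^2b^2\delta^2U^2/2)$, where $U$ is their sum. Let $\xi_{i1},\dots,\xi_{i,k-1}$ be the first $k-1$ signs, and let $\xi_{ik}$ be the average of the last $N$. Take $c_l=\sigma^2$ for $l<k$, and $c_k=N\sigma^2$. Then $\gamma=b^2\delta\sigma^2K$, so the two values have the required separation for large $n$.

Since $v_i=\sigma^2b\delta U+\epsilon_i$, the joint density of $v_i$ and the signs is proportional to
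$$\exp\{-v_i^2/(2\sigma^2)+b\delta v_iU\}.$$
This is the usual Gaussian representation of the Curie–Weiss law. Given $v_i$, the signs are independent with common mean $\tau_i=\tanh(b\delta v_i)$.

The density of $v_i$ relative to $N(0,1)$ is proportional to $\exp[K\{\log\cosh(b\delta v_i)-b^2\delta^2v_i^2/2\}]$. Because $-u^4/12\le\log\cosh u-u^2/2\le0$, its chi-square divergence is $O(\delta^8)$. Also $n\delta^8\le\chi^2\to0$. At a total variation cost of $o(1)$, we may therefore take $v\sim N(0,I)$ and keep all conditional laws given $v$.

Condition on $\mathcal F=(\mathcal F_0,v)$ and put $u_{il}=\xi_{il}-\tau_i$ for $0\le l\le k$. The differences defining $g_{ij}$ are unchanged. Split $g_{ij}=g_{ij}^\circ+g_{ij}'$, where
$$
g_{ij}'=u_{ik}u_{jk}-u_{i,k-1}u_{jk}-u_{ik}u_{j,k-1}
$$
and $g_{ij}^\circ$ involves only indices below $k$. Let $p_{ij}^\circ=\phi(s_is_j+\delta^2g_{ij}^\circ)$.

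Replace $a_{ij}$ by two conditionally independent Bernoulli variables $Y_{ij}$ and $Y_{ij}'$, with means
$$2p_{ij}^\circ-p_{ij}^0\qquad\text{and}\qquad p_{ij}^0+2(p_{ij}-p_{ij}^\circ).$$
Selecting one of them by a fair coin reproduces $a_{ij}$. The replacement can thus only increase total variation.

The law of $(\mathcal F,Y)$ does not depend on $N$. We compare both priors with the law that keeps $(\mathcal F,Y)$ and draws the $Y_{ij}'$ independently with means $p_{ij}^0$. The chain rule and conditional Jensen inequality give
$$
\mathrm{KL}\lesssim\rho^{-1}\sum_{i<j}\mathbb E\big\{\mathbb E(p_{ij}-p_{ij}^\circ\mid\mathcal F,Y,Y')\big\}^2. \tag{A7}
$$
We have $\mathbb E(g_{ij}'^2\mid\mathcal F)=(1-\tau_i^2)(1-\tau_j^2)(N^{-2}+2N^{-1})$. Taylor's formula and the choice of $\bar\alpha$ therefore give
$$
\frac{p_{ij}-p_{ij}^\circ}{p_{ij}^0(1-p_{ij}^0)}
=\delta^2g_{ij}'+\delta^4g_{ij}^\circ g_{ij}'+\frac{\delta^4}2\{g_{ij}'^2-\mathbb E(g_{ij}'^2\mid\mathcal F)\}
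+O\{\delta^4(\delta^2+\rho+\tau_i^2+\tau_j^2)\}.
$$
Lemma A4 applies to $(Y,Y')$ with $\delta'=\delta^4$, since $d\delta^8=\chi^2/d\le\chi^k$ for large $n$. The levels of the first three terms are as follows.

- Every monomial of $g_{ij}'$ has total level at least $2k-1$.
- Every monomial of $g_{ij}^\circ g_{ij}'$ is of degree one in $u_{ik}$ or in $u_{jk}$. It has total level at least $k$.
- Every monomial of $g_{ij}'^2$ is a product $f_if_j$ of functions of coordinates $k-1$ and $k$. Its centered version is $(f_i-\mathbb Ef_i)f_j+(\mathbb Ef_i)(f_j-\mathbb Ef_j)$, and both summands have total level at least $k-1$.

Since $\mathbb E\tau_i^4\lesssim\delta^4$, (A7) becomes
$$
\mathrm{KL}\lesssim n\chi\Big(\chi^{2k-1}+\frac\chi n\Big)+\frac{n\chi^2}d\Big(\chi^{k-1}+\frac\chi n+\delta^4+\rho^2\Big).
$$
Here $n\chi^{2k}=c_*^{8k}$. All other terms are $O(\chi)$, because $d\ge\sqrt n$, $\sqrt n\chi^k\le1$ and $\delta^4=\chi/d$. Pinsker's inequality completes the proof. ∎

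**Proof of Theorem 3.** Use the priors of Case 1 with $k=1$, but set $\delta=c_*d^{-1/4}$, so that $\chi=c_*^4$. Write $\xi=(\xi_{i1})_{i\le n}$. Couple the idealized responses as $y_\pm=s\pm b\delta\xi+\epsilon$, with the same $(A,X)$.

Comparing $A$ with independent Bernoulli$(p^0_{ij})$ variables bounds the mutual information:
$$I(\xi;A\mid\mathcal F_0)\lesssim n^2\rho\delta^4=n\chi .$$
For a fixed matrix $Q$ with $\|Q\|_F\le K$, Gaussian linearization and $\cosh u\le e^{u^2/2}$ give
$$\mathbb E\exp\{\|Q\xi\|^2/(4K^2)\}\le\det\{I-Q^\top Q/(2K^2)\}^{-1/2}\le e .$$
The Donsker–Varadhan inequality then yields $\mathbb E(\|Q\xi\|^2+\|Q^\top\xi\|^2)\lesssim n\chi+1$ for $Q=Q(A,X)$. Constants here may depend on $K$.

Thus, with probability at least $0.95$ for large $n$, we have $\|Q\xi\|+\|Q^\top\xi\|\lesssim\sqrt{n\chi}$ and $\|y_\pm\|\lesssim\sqrt n$. On this event, the numerator and denominator of $\check\gamma$ are $O(n)$. Each changes by $O(n\delta\sqrt\chi)$ between $y_+$ and $y_-$.

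If both denominators are at least $n/K$, the two estimates differ by at most $C\delta c_*^2<b^2\delta$, for small $c_*$. The true values differ by $2b^2\delta$. So the event in the theorem, with $c=b^2c_*/2$, occurs for at least one sign. By Lemma A3, its probabilities under the two priors, restricted to $\mathcal P_1$, sum to at least $0.95-Cc_*^4-o(1)\ge2/3$. ∎

**Proof of Theorem 4.** (i) Run step 2 of Algorithm 1 on all nodes, without truncation. Let $\hat\Theta$, $\hat P$ and $\hat W$ be the resulting fits, and put $\Delta=\Theta-\hat\Theta$. The nuclear norm of $\Delta$ and the traces of $ZZ^\top$ and $\tilde G$ are $O(n)$. On the event (A2), inequalities (A4) and (A1) thus give
$$\|\Delta\|_F^2\lesssim n^2t,\qquad\|\hat W-W\|_F\lesssim\sqrt t .$$

Let $\Lambda_{ij}=2+e^{\hat\theta_{ij}}+e^{-\hat\theta_{ij}}$, which equals $1/\{\hat p_{ij}(1-\hat p_{ij})\}$ for $i\ne j$. Put $\hat H=\hat\Theta+(A-\hat P)\circ\Lambda$. Schur's inequality states that $\|N\circ G\|\le\|N\|\max_iG_{ii}$ when $G\succeq0$. Apply it to each entrywise power of $\tilde G$ in the exponential series. This gives
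$$\|(A-P)\circ\Lambda\|\lesssim\sqrt d/\rho=nt .$$
The rest of $\hat H-\Theta$ has off-diagonal entries $O(\Delta_{ij}^2)$ and a bounded diagonal. Hence, for a constant $C_1$ and all $g\in[-B,B]^n$ orthogonal to $\mathbf 1$,
$$
\big|g^\top\hat Hg-\|Z^\top g\|^2\big|\le C_1n^2t .
$$

Let $\mathcal C$ be the convex hull of the vectors $g\in[-B,B]^n$ with $g^\top(\mathbf 1,X)=0$ and $g^\top\hat Hg\le C_1n^2t$. It contains the vector $h$ of Assumption 3. By convexity, each of its elements satisfies $\|Z^\top g\|\lesssim n\sqrt t$. Let $\hat g$ be the Euclidean projection of $B^2\hat Wy$ onto $\mathcal C$, and define
$$\hat\gamma=\hat g^\top y/\hat g^\top\hat Wy .$$

Since $\hat g$ maximizes $2B^2g^\top\hat Wy-\|g\|^2$ over $\mathcal C$, we have
$$\hat g^\top\hat Wy\ge h^\top\hat Wy-n/2=n\{1/2-o_p(1)\}.$$
Projection is nonexpansive. By (A1), $\hat g$ is within $O_p(1)$ of the projection of $B^2\hat W\mu$, which is independent of $\epsilon$. Thus $\hat g^\top\epsilon=O_p(\sqrt n)$, and
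$$
\hat\gamma-\gamma=\frac{\hat g^\top\{Z\eta+\gamma(W-\hat W)y+\epsilon\}}{\hat g^\top\hat Wy}=O_p(\sqrt t)=O_p(d^{-1/4}).
$$

(ii) Fix $k$ with $1/(8k)<\iota$. By Lemma A3, the priors used for Theorem 2(ii) concentrate on $\mathcal P_\infty$ for a value of $B$ that does not depend on $k$. Now use $\psi_{n,k}\ge d^{-1/4}n^{-1/(8k)}$. ∎

## Section III. Auxiliary lemmas and proofs

Let $\mathcal D$ consist of the split, the edges meeting $S_0$, and $y$. The edges within $S_1$ and their colors are independent of $\mathcal D$, given the split.

**Lemma A1.** Under the conditions of Theorem 2(i), the matrix $H=\mathbb E(H_l\mid\mathcal D)$ depends neither on $l$ nor on $y$, and the following hold.

(a) $H=VV^\top+E$, where $V$ has at most $k$ columns, $\|E\|=O_p(t^2)$ and $\|H\|=O_p(t)$.

(b) $\tilde y=D\zeta+V\eta_w+f_0+\tilde\epsilon$, where $\|\eta_w\|\le B$ and $\|f_0\|=O_p(t)$. Moreover, $\|D\|+\|\tilde y\|=O_p(1)$, and $D^\top H^j\tilde\epsilon=O_p(t^j/\sqrt n)$ for each fixed $j\ge0$.

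(c) With probability tending to one, every unit vector $u$ admits a vector $g$ with $g^\top Du\ge1/(3B)$. Uniformly in $u$, $\|g\|=O_p(1)$ and $\|Hg\|=O_p(t^2)$.

**Proof.** Rotate $Z$ so that $\Sigma_Z$ is diagonal. Write $Z_1=JZ_{S_1}=(Z_s,Z_w)$, where $Z_w$ holds the columns with eigenvalues below $1/B$. Split $\eta=(\eta_s^\top,\eta_w^\top)^\top$ accordingly. Let $\Delta=\Theta-\hat\Theta$ on $S_1\times S_1$. Its entries are bounded, and Theorem 1 gives
$$
\|\Delta\|_F=O_p(nt),\qquad\|\Delta\circ\Delta\|_F\lesssim t^{-2}\sum_ie_i^4=O_p(nt^2).
$$
In particular,
$$
\|\hat K-Z_1Z_1^\top/n_1\|=\|J\Delta J\|/n_1=O_p(t). \tag{A8}
$$

(a) The matrix $\bar R=\mathbb E(R_l\mid\mathcal D)$ has zero diagonal and off-diagonal entries $\Delta_{ij}+O(\Delta_{ij}^2)$. Since $nt^2\ge1$, we have $\|\bar R-\Delta\|=O_p(nt^2)$. The matrix $\Pi$ is symmetric, with $\|\Pi\|\le1$ and $\Pi\mathbf 1=0$. Hence
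$$\|H-\Pi Z_1Z_1^\top\Pi/n_1\|=O_p(t^2).$$
Also $\|\Pi\hat K\|\le t$, so (A8) gives $\|\Pi Z_1Z_1^\top\|=O_p(nt)$. This bounds $\|H\|$.

Let $U=Z_1\Sigma_Z^{-1/2}$, so that $U^\top U/n_1=I+o_p(1)$. Let $U_s$ consist of the columns of $U(U^\top U)^{-1}\Sigma_Z^{-1/2}$ that correspond to $Z_s$. Then $\|U_s\|=O_p(n^{-1/2})$ and $Z_1Z_1^\top U_s=Z_s$. Thus $\|\Pi Z_s\|=O_p(\sqrt n\,t)$. Part (a) follows with $V=\Pi Z_w/\sqrt{n_1}$.

(b) The identity follows from (3), with
$$
f_0=\Pi\{Z_s\eta_s+\gamma(W_{S_1}-\hat W)y\}/\sqrt{n_1},\qquad\tilde\epsilon=\Pi\epsilon_{S_1}/\sqrt{n_1}.
$$
The norm bounds follow from the proof of (a), Theorem 1 and (A1). By (A1), $D$ is within $O_p(n^{-1/2})$ of $\Pi(X_{S_1},\hat W\mu)/\sqrt{n_1}$, which is independent of $\epsilon$. A conditional variance calculation gives the last bound.

(c) Put $h=M_{(\mathbf 1,Z_1)}(X,W\mu)_{S_1}u/\sqrt{n_1}$ and $g=(I+\hat K/t)h$. Then $1/(2B)\le\|h\|^2\le C$ and $\Pi g=h$. Since $Z_1^\top h=0$, (A8) gives $\|g\|=O_p(1)$. Also $V^\top g=0$, so $Hg=Eg$. Finally, Theorem 1 and (A1) give $g^\top Du=\|h\|^2+O_p(t)$. ∎

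**Lemma A2.** Under the same conditions, for $\mathcal D$-measurable unit vectors $u,v$ and $j\le2k$,
$$u^\top(H_1\cdots H_j-H^j)v=O_p(t^j/\sqrt n).$$

**Proof.** Condition on $\mathcal D$, on an event where $\|H\|\lesssim t$, $\sum_ie_i^4\lesssim nt^4$ and the entrywise bound of Theorem 1 holds. Write $H_l=H+F_l+N_l$, where $H+F_l$ is the mean of $H_l$ given the colors.

We have $F_l=\Pi F_l'\Pi$, where $F'_l$ is symmetric with independent centered entries above the diagonal. Its $(i,i')$ entry is bounded by $f_{ii'}=Ce_ie_{i'}/(nt)$. Therefore
$$
\mathbb E\|F_l\|^4\le\mathbb E\operatorname{tr}F_l'^4\lesssim\sum_i\Big(\sum_{i'}f_{ii'}^2\Big)^2\lesssim t^4/n .
$$
For fixed unit vectors $u',v'$, we also have $\mathbb E(u'^\top F_lv')^2\lesssim\max f_{ii'}^2\lesssim t^2/n$.

Expand $u^\top\{(H+F_1)\cdots(H+F_j)-H^j\}v$. The variance bound handles the terms with one factor $F_l$. The bound $\|F_l\|=O_p(tn^{-1/4})$ handles those with at least two. Every term is $O_p(t^j/\sqrt n)$.

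Now condition also on colors for which all $\|H+F_l\|\lesssim t$. The $N_l$ use disjoint pairs and are independent. Each equals $\Pi N_l'\Pi$, where the upper entries of $N_l'$ are independent and centered, with variances $O(1/(n^2\rho))=O(t^2/n)$. For fixed unit vectors,
$$\mathbb E\|N_lv'\|^2\lesssim t^2,\qquad\mathbb E(u'^\top N_lv')^2\lesssim t^2/n .$$
The first bound, applied repeatedly, gives $\mathbb E\|H_{l-1}\cdots H_1u\|^2\lesssim t^{2(l-1)}$. Consider the identity
$$
H_1\cdots H_j-(H+F_1)\cdots(H+F_j)=\sum_{l=1}^jH_1\cdots H_{l-1}N_l(H+F_{l+1})\cdots(H+F_j).
$$
By the second bound, the bilinear form of each summand has second moment $O(t^{2j}/n)$. ∎

**Lemma A3.** Consider a prior from Section I with $\sqrt n\le d\le n$, $\chi\le1$, $\bar\alpha=O(\delta^4)$ and $1/2\le\sigma^2\le1$. Suppose the covariance of $(\xi_{i1},\dots,\xi_{ik})$ tends to a diagonal matrix with entries $\varsigma_l\in\{1/2,1\}$.

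(a) With prior probability tending to one, the model belongs to $\mathcal P_k$ after centering $Z$, provided $r>k$ and $B\ge B_0(k)$. The same holds for $\mathcal P_\infty$, provided $B$ exceeds an absolute constant.

(b) The true and idealized joint laws of the latent variables and the data are within total variation $C\chi+o(1)$.

**Proof.** Note that $\delta\to0$. We have
$$p_{ij}=p_{ij}^0+p_{ij}^0(1-p_{ij}^0)\delta^2g_{ij}+O(\rho\delta^4).$$
Given node $i$ and $s_j$, both $g_{ij}$ and $m_j-s_j$ are centered. So, given node $i$, the means of $p_{ij}m_j/\rho$ and $p_{ij}/\rho$ differ by $O(\delta^3)$ from those of $p_{ij}^0s_j/\rho$ and $p_{ij}^0/\rho$. These variables are bounded and conditionally independent over $j\ne i$, and $p_{ij}/\rho\ge c$. A variance bound and Hoeffding's inequality give
$$
\mathbb E\|Wm-w\|^2\lesssim n\delta^6+1,\qquad\|Wm-w\|_\infty=o_p(1).
$$
By (A3), the true response is
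$$y=m+S^{-1}\{\gamma(Wm-w)+\epsilon\}.$$
Given the latent variables, its Kullback–Leibler divergence from $N(m,\sigma^2I)$ is $O(\gamma^2\|Wm-w\|^2+\gamma^2)$, by (A1). The expectation is $O(n\delta^8+\delta^2)$, and $n\delta^8=n\chi^2/d^2\le\chi^2$. This proves (b). The same identity gives $\|W\mu-w\|_\infty=o_p(1)$.

For (a), centering changes the $\alpha_i$ and $\beta_0$ by $o_p(1)$. Since $\|\eta\|^2\le2$ and $|x_i|\le4$, Assumption 1 holds with an absolute constant.

Because $\rho\le1$, we have $\phi(-u)\le e^{-u}\phi(u)$ for $u\ge0$. Hence
$$
w(1)-1=\frac{2\phi(3)-2\phi(-1)-4\phi(-3)}{\phi(3)+\phi(1)+\phi(-1)+\phi(-3)}\ge\frac{2-2e^{-1}-4e^{-3}}4>\frac14 .
$$
Thus $3w(1)-w(3)\ge3/4$. As $w$ is odd, the residual $w_i^\perp$ of $w_i$ on $(1,s_i)$ has variance bounded below by an absolute constant.

It follows that $(1,s_i,w_i,\xi_{i0},\dots,\xi_{ik})$ has a uniformly nonsingular second-moment matrix. So does its fixed invertible linear transform
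$$\big(1,\ s_i,\ (\xi_{i,l-1}-\xi_{il})_{l\le k},\ x_i,\ w_i\big).$$
Leverage and column spaces are unchanged by rescaling the columns of $Z$. The law of large numbers therefore gives Assumption 2 with a constant $B_0(k)$. The coordinate $s_i$ supplies an eigenvalue of at least $5-o_p(1)$, so at most $k$ eigenvalues are weak.

For Assumption 3, take $h=nM_{(\mathbf 1,x,Z)}W\mu/\|M_{(\mathbf 1,x,Z)}W\mu\|^2$. Convergence of the same second moments gives $\max_i|h_i-h_i^\circ|=o_p(1)$, where
$$
h_i^\circ=\frac{w_i^\perp}{\operatorname{Var}(w_i^\perp)}+\frac{\xi_{i0}}b+b\sum_{l=1}^k\frac{\xi_{il}}{\varsigma_l}.
$$
Indeed, under the limiting moments, $h_i^\circ$ is the unique linear combination of the displayed variables that has inner product one with $w_i$ and is orthogonal to all the others. Since $2bk\le1$, it is bounded by an absolute constant. ∎

The last lemma shows that each step along the chain $\xi_{i0},\xi_{i1},\dots,\xi_{ik}$ costs a factor $\chi$ of information.

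Let $u_{il}$, for $i\le n$ and $1\le l\le k$, be independent centered variables, each taking at most three values in $[-2,2]$. Let $u_{i0}\in[-2,2]$ be constants, and write $u_i=(u_{i0},\dots,u_{ik})$. For $1\le l\le k$, say that $f(u_i)$ *has level* $l$ if
$$\mathbb E\{f(u_i)\mid u_{i1},\dots,u_{i,l-1}\}=0 .$$
Every function has level zero. The *total level* of a product over distinct nodes is the sum of the levels of its factors.

**Lemma A4.** Given the $u_i$, let $Y$ consist of independent Bernoulli variables, at most two for each pair of nodes. Suppose that each variable $Y_e$ attached to $\{i,i'\}$ has mean
$$
\pi_e=\pi_e^0+\rho\delta^2\sum_{\substack{0\le l,m\le k\\|l-m|\le1}}c_{e,lm}u_{il}u_{i'm}+\rho\delta'R_e(u_i,u_{i'})\ \in\ [\rho/C_1,\,1-1/C_1].
$$
Here $\pi_e^0$ and $c_{e,lm}$ are constants, and $|c_{e,lm}|,|R_e|\le C_1$. Suppose $\chi=d\delta^4\le1$ and $d\delta'^2\le\chi^k$. If $F=\prod_{i\in I}f_i(u_i)$ has total level at least $j$, with $|I|\le h$ and $|f_i|\le1$, then
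$$
\mathbb E\{\mathbb E(F\mid Y)\}^2\le C(\chi^j+\chi/n),
$$
where $C$ depends only on $(k,j,h,C_1)$.

**Proof.** We use strong induction on $j$, simultaneously for all $h$. The case $j=0$ is immediate.

For $j\ge1$, choose $i\in I$ whose factor has level $l_0\ge1$. The vector $u_i$ is independent of the other nodes and of the observations not attached to $i$. Given those observations, $F$ therefore has mean zero.

Reveal the remaining observations one at a time; there are at most $2n$. If $\mathcal G$ is the information before $Y_e$ is revealed, the resulting martingale increment has conditional second moment
$$
\frac{\operatorname{Cov}(F,\pi_e\mid\mathcal G)^2}{\operatorname{Var}(Y_e\mid\mathcal G)}\lesssim\rho^{-1}\operatorname{Cov}(F,\pi_e\mid\mathcal G)^2. \tag{A9}
$$
At most $2h$ observations have their other endpoint in $I$. Together they contribute $O\{\rho(\delta^4+\delta'^2)\}=O(\chi/n)$.

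Suppose now that the other endpoint $i'$ is not in $I$. For bounded $\Psi$, conditional Jensen inequality gives
$$
\mathbb E\operatorname{Cov}(F,\Psi\mid\mathcal G)^2\lesssim\mathbb E\{\mathbb E(F\Psi\mid Y)\}^2+\mathbb E\{\mathbb E(F\mid Y)\}^2 .
$$
The last term is $O(\chi^{j-1}+\chi/n)$ by the induction hypothesis. There are two kinds of terms $\Psi$ in $\pi_e$.

First let $\Psi=u_{il}u_{i'm}$ with $|l-m|\le1$. If $l<l_0$, then $f_iu_{il}$ still has level $l_0$. If $l\ge l_0$, then the new factor $u_{i'm}$ has level $m\ge l_0-1$. In both cases $F\Psi$ has total level at least $j-1$.

Next let $\Psi=R_e$. It is a sum of at most $9^k$ bounded products of a function of $u_i$ and a function of $u_{i'}$. Multiplying $F$ by one of them leaves total level at least $(j-k)_+$.

All these products involve at most $h+1$ nodes. Summing (A9) and applying the induction hypothesis, we obtain
$$
\mathbb E\{\mathbb E(F\mid Y)\}^2\lesssim\frac\chi n+\chi\Big(\chi^{j-1}+\frac\chi n\Big)+\chi^k\Big(\chi^{(j-k)_+}+\frac\chi n\Big)\lesssim\chi^j+\frac\chi n .\qquad∎
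$$
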